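# HONEST CONFIDENCE BALLS AND CHI-SQUARE TESTS FOR ARBITRARY BOUNDED MODELS

Claude

*Autonomous unpublished manuscript*

A parameter in an arbitrary bounded subset of Hilbert space is observed in Gaussian white noise of known variance $1/n$. We prove that every bounded alternative that some test distinguishes from a point at sample size $n$ is distinguished from it by a Bonferroni combination of chi-square tests at sample size $Cn^{1+\delta}$, for any $\delta>0$. From this we obtain the optimal radius, at every parameter, of confidence balls that are honest and stable under misspecification of the model. It is an estimation error plus a nonlinear Kolmogorov width. The upper and lower bounds differ by a factor $Cn^\delta$ in the sample size and by constants, including the constant of stability. Without stability, estimation and one-point testing do not determine the radius, even for convex models. The main tool is a dimension-free inequality for Hessians of convex functions.

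**1. Introduction.** Let $X=\theta+Z/\sqrt n$, where $\theta\in\ell_2$ and $Z$ is a sequence of independent standard normal variables. We call the known number $n\ge1$ the sample size. The model $\Theta$ is a nonempty subset of the unit ball, and nothing else is assumed about it. A confidence set is honest if it covers every $\theta\in\Theta$ with probability at least $1-\alpha$.

Robins and van der Vaart [23] center an honest set at an arbitrary estimator, and determine its radius from a chi-square statistic computed on independent data. They also record two obstructions to small confidence sets, one from estimation and one from testing. For Sobolev ellipsoids their construction meets these bounds. This leaves two questions. Are the two obstructions the only ones in a general model? And do chi-square statistics always suffice, or are there models that call for statistics of higher order?

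Optimal confidence balls have so far been found for particular families of models; see [4, 5, 9, 10, 17, 19, 22]. The situation in testing is similar. Rates are known for smoothness classes [15], for various combinatorial classes [3], and in terms of Kolmogorov widths for ellipsoids [25] and quadratically convex orthosymmetric sets [21]. Jia and Polyanskiy [16] ask for an entropy-type characterization of testing like the one available for estimation, and prove a one-sided bound for orthosymmetric convex sets. For general sets, Abdalla, Paouris and Vershynin [1] give a geometric lower bound and conditions for its sharpness, while [2] relates detectability to the smallest second moment of a mixture likelihood. We know of no earlier result that identifies an explicit family of tests as nearly optimal for all bounded alternatives.

We use a quantitative form of honesty. Write $d(\theta,\Theta)$ for the distance from $\theta$ to the model. A ball with center $\hat\theta$ and radius $\hat r$ is *$K$-honest* if

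$$
P_\theta\big(\|\theta-\hat\theta\|\le\hat r+K\,d(\theta,\Theta)\big)\ge1-\alpha\qquad\text{for every }\theta\in\ell_2. \tag{1.1}
$$

On $\Theta$ this is ordinary honesty. Off $\Theta$ it says that an error in the model causes at most a proportional error in the confidence statement. The construction of [23] is stable in this sense, because it uses the model only to bound the norm of a tail of $\theta$.

A *library* $\mathcal V$ is a countable family of subspaces $V_j$ of finite dimensions $D_j$, with weights $x_j\ge1$ such that $\sum_je^{-x_j}\le1$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and put

$$
s(D,x)=\sqrt{Dx}+x,\qquad s_j=s(D_j,x_j).
$$

A *block* is a finite, possibly empty, set $J$ of indices whose spaces are mutually orthogonal. With $\Pi_J=\sum_{j\in J}\Pi_j$ and $s_J=\sum_{j\in J}s_j$, define

$$
[v]_{\mathcal V,n}=\sup_J\Big(\|\Pi_Jv\|-\sqrt{s_J/n}\Big).
$$

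This is the part of $\|v\|$ that is visible to the chi-square statistics of the library. It is 1-Lipschitz in $v$ and lies between $0$ and $\|v\|$. The *width* of the model at $\theta$ is

$$
\rho_{n,K}(\theta)=\inf_{\mathcal V}\,\sup_{\vartheta\in\Theta}\Big(\|\vartheta-\theta\|-K[\vartheta-\theta]_{\mathcal V,n}\Big). \tag{1.2}
$$

It is defined for all $n>0$ and is nonincreasing in $n$ and $K$. It is a purely geometric quantity, a weighted and local relative of the nonlinear Kolmogorov widths of Temlyakov [24].

THEOREM 1.1. *Let $\Theta$ be any nonempty subset of the unit ball, and let $0<\alpha<1/3$, $0<\delta<1$ and $K\ge0$.*

(i) *Put $n_\alpha=n/(72\log(2e/\alpha))$. Every estimator $\hat\theta$ that is independent of $X$ is the center of a $(K+1)$-honest ball such that, for every $\theta\in\Theta$,*

$$
P_\theta\Big(\hat r\le\rho_{n_\alpha,K}(\theta)+(2K+1)\|\hat\theta-\theta\|+n^{-1/2}\Big)\ge1-\alpha .
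$$

(ii) *There is a constant $C$, depending only on $(\alpha,\delta,K)$, such that every $K$-honest ball based on $X$, randomized or not, satisfies, for every $\theta\in\Theta$,*

$$
P_\theta\Big(\hat r\ge\tfrac12\,\rho_{Cn^{1+\delta},K+2}(\theta)\Big)\ge1-3\alpha .
$$

The radius of an honest ball also bounds the error of its own center, so both main terms in (i) are necessary. The theorem is pointwise, and therefore applies to all submodels at once.

For convex $\Theta$ the loss in sample size can be moved into the radius. Shrinking $\vartheta$ toward $\theta\in\Theta$ in (1.2) shows that $\rho_{n,K}(\theta)\le\sqrt\lambda\,\rho_{\lambda n,K}(\theta)$ for $\lambda\ge1$. The bound in (ii) is then at least a constant times $n^{-\delta/2}\rho_{n,K+2}(\theta)$.

Part (i) is a short extension of [23] by the multiple tests of [5, 6]. The substance is in part (ii), which rests on the following result. No stability condition enters here.

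THEOREM 1.2. *For $\beta,\delta\in(0,1)$ there is $c=c(\beta,\delta)>0$ with the following property. Let $T$ be any subset of the ball of radius $2$ in $\ell_2$. Suppose that some test $\phi(X)$ satisfies $E_\theta\phi\ge E_0\phi+\beta$ for all $\theta\in T$. Then there is a finite library such that*

$$
\max_j\frac{n\|\Pi_j\theta\|^2}{s_j}\ge c\,n^{-\delta}\qquad\text{for all }\theta\in T. \tag{1.3}
$$

*Conversely, if the left side of (1.3) exceeds $72\log(2e/\alpha)$ throughout $T$, then a Bonferroni combination of chi-square tests on the spaces $V_j$ has both error probabilities at most $\alpha$.*

Thus, up to a factor $Cn^\delta$ in the sample size, detection is a covering problem, and statistics of higher order are never needed. For confidence balls we obtain a converse to the lower bounds in Section 6 of [23].

COROLLARY 1.1. *Let $\Theta,\alpha,\delta,K$ be as in Theorem 1.1, and let $r:\Theta\to[n^{-1/2},\infty)$. Suppose that at sample size $n$:*

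(a) *some estimator satisfies $P_\theta(\|\hat\theta-\theta\|\le r(\theta))\ge1-\alpha$ for all $\theta\in\Theta$;*

(b) *each $\theta\in\Theta$ can be tested against $\{\vartheta\in\ell_2:\|\vartheta-\theta\|>r(\theta)+Kd(\vartheta,\Theta)\}$ with power exceeding the size by at least $\alpha$.*

*Then at sample size $C(\alpha,\delta,K)\,n^{1+\delta}$ there is a $(K+3)$-honest ball with $P_\theta(\hat r\le(2K+7)r(\theta))\ge1-2\alpha$ for all $\theta\in\Theta$.*

EXAMPLE 1.1 (Linear approximation). Suppose that $\Theta$ lies within distance $B_k$ of a $k$-dimensional subspace. The library with this one member gives, for $K\ge1$ and $\theta\in\Theta$,

$$
\rho_{n,K}(\theta)\le2B_k+\big((\sqrt k+1)/n\big)^{1/2}.
$$

This is the trade-off found in [23].

EXAMPLE 1.2 (Nonlinear approximation). Suppose that every point of $\Theta$ is within distance $B$ of one of at most $e^x$ subspaces of dimension $D$, where $x\ge1$. Adjoining $\theta$ to each subspace gives, for $K\ge1$,

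$$
\rho_{n,K}(\theta)\le B+\big(s(D+1,x)/n\big)^{1/2}.
$$

For $D=1$ this is a metric entropy bound. The width thus combines entropy with linear approximation, and Theorem 1.1(ii) shows that nothing further is needed.

EXAMPLE 1.3 (The sphere). If $\Theta$ is the unit sphere and $\hat\theta\in\Theta$, then $\|\theta-\hat\theta\|^2=2-2\langle\theta,\hat\theta\rangle$ can be estimated at rate $n^{-1/2}$. Honest balls can therefore be small. However, for a unit vector $e\perp\theta$ the point $\theta+te$ is within $t^2/2$ of $\Theta$, and a mixture over many orthonormal $e$ cannot be distinguished from $\theta$. Hence $K$-honest balls do not shrink. Theorem 1.1(ii) would be false for ordinary honesty.

Proposition 5.2 shows that Corollary 1.1 also fails if the alternatives in (b) are restricted to $\Theta$. We do not know whether $n^\delta$ can be replaced by a power of $\log n$, and we do not address the computation of an optimal library.

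Section 2 gives the construction. Section 3 proves the inequality for convex functions. Section 4 applies it to log likelihood ratios and proves Theorem 1.2. Section 5 contains the lower bounds for confidence balls.

**2. Construction of confidence regions.** By the randomization device of [23], an observation at sample size $n_1+n_2$ can be split into independent observations at sample sizes $n_1$ and $n_2$. We condition on the part that produces the center.

Fix a point $v_0$ and a library, and set

$$
\hat\ell_j=\big(\|\Pi_j(X-v_0)\|^2-D_j/n\big)_+^{1/2}.
$$

LEMMA 2.1. *For every $\theta\in\ell_2$, with $P_\theta$-probability at least $1-\alpha$,*

$$
\big|\hat\ell_j-\|\Pi_j(\theta-v_0)\|\big|\le\tfrac12\sqrt{s_j/n_\alpha}\qquad\text{for all }j. \tag{2.1}
$$

PROOF. A chi-square variable $\xi$ with $D$ degrees of freedom and noncentrality $b^2$ satisfies

$$
|\xi-D-b^2|\le2\sqrt{(D+2b^2)x}+2x
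$$

with probability at least $1-2e^{-x}$ ([8], Lemma 8.1). For nonnegative numbers, $|a^2-b^2|\le u+wb$ implies $|a-b|\le\sqrt u+w$. Hence $|(\xi-D)_+^{1/2}-b|\le3\sqrt{2s(D,x)}$ on this event. Take $x=x_j+\log(2/\alpha)\le x_j\log(2e/\alpha)$ and sum the error probabilities. □

For the converse part of Theorem 1.2, take $v_0=0$ and reject when $\hat\ell_j>\frac12\sqrt{s_j/n_\alpha}$ for some $j$.

PROOF OF THEOREM 1.1(i). Let

$$
b(v_0,\mathcal V)=\sup_{\vartheta\in\Theta}\big(\|\vartheta-v_0\|-K[\vartheta-v_0]_{\mathcal V,n_\alpha}\big).
$$

Both $b(\cdot,\mathcal V)$ and its infimum $\rho_{n_\alpha,K}$ are $(K+1)$-Lipschitz. Using a fine countable partition of $\ell_2$, we can therefore choose a library $\mathcal V$, measurably in $\hat\theta$, with $b(\hat\theta,\mathcal V)\le\rho_{n_\alpha,K}(\hat\theta)+n^{-1/2}$. With $v_0=\hat\theta$, define

$$
\hat L=\sup_J\Big[\Big(\sum_{j\in J}\hat\ell_j^2\Big)^{1/2}-\tfrac12\sqrt{s_J/n_\alpha}\Big],\qquad
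\hat r=\big(b(\hat\theta,\mathcal V)+K\hat L\big)_+ .
$$

On the event (2.1) the triangle inequality gives $[\theta-\hat\theta]_{\mathcal V,n_\alpha}\le\hat L\le\|\theta-\hat\theta\|$. The upper bound and the Lipschitz property of the width give the bound on $\hat r$. The function of $\vartheta$ in the definition of $b$ is also $(K+1)$-Lipschitz, so that for every $\theta\in\ell_2$,

$$
\|\theta-\hat\theta\|\le b(\hat\theta,\mathcal V)+K[\theta-\hat\theta]_{\mathcal V,n_\alpha}+(K+1)d(\theta,\Theta).
$$

The lower bound on $\hat L$ now gives the coverage. □

**3. Convex functions of a Gaussian vector.** For matrices and arrays, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of the entries. We write $\|\cdot\|_*$ for the trace norm and $\preceq$ for the semidefinite order.

Let $Z$ and $g$ be independent standard normal vectors in $\mathbb R^N$. For an array-valued function $F$, let $\|F\|_2^2=E\|F(Z)\|^2$, and let $F_l$ be its Hermite component of degree $l$. For $0<\gamma<1$ and $\eta=\sqrt{1-\gamma^2}$, the operator $U_\gamma F(z)=EF(\gamma z+\eta g)$ multiplies $F_l$ by $\gamma^l$. We use the standard relations

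$$
\|\nabla F\|_2^2=\sum_ll\|F_l\|_2^2,\qquad
\partial_vU_\gamma F(z)=\frac\gamma\eta E\big[g_vF(\gamma z+\eta g)\big]. \tag{3.1}
$$

THEOREM 3.1. *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $N$, such that the Hessian $A$ of any smooth convex function on $\mathbb R^N$ with bounded second and third derivatives satisfies*

$$
\|A\|_2^2\le\varepsilon\|\nabla A\|_2^2+C_\varepsilon\|EA(Z)\|^2 .
$$

This is a convex counterpart of the theorem of Benjamini, Kalai and Schramm [7] that a monotone Boolean function with a small linear part is noise sensitive. The analogy between monotonicity and convexity is developed in [11].

Positivity of $A$ is not enough, as $A(z)=zz^T/N$ shows. The proof also uses the symmetry of third derivatives. We begin with a matrix inequality, which is a form of the noncommutative Khintchine inequality of [20].

LEMMA 3.1. *Let $G_1,\dots,G_N$ be symmetric matrices and $B\succeq0$, with $\sum_jG_j^2\preceq B^2$. For every random matrix $M\succeq0$, possibly dependent on $g$, and every $\tau>0$,*

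$$
E\Big\langle\sum_jg_jG_j,M\Big\rangle\le\tau E\langle B,M\rangle+\frac7\tau\|B\|\big(E\|M\|^2\big)^{1/2}.
$$

PROOF. The $G_j$ vanish on the kernel of $B$. We may thus assume that $S=B^{1/2}$ is diagonal with positive entries $b_i$. The map $\mathcal LY=SY+YS$ has inverse $Y\mapsto\int_0^\infty e^{-tS}Ye^{-tS}dt$. This inverse preserves the semidefinite order and divides entry $(i,l)$ by $b_i+b_l$.

Put $Y_j=\mathcal L^{-1}G_j$, $Q=\sum_jY_j^2$ and $F=\sum_jS^{-1}G_jY_j$. Then

$$
SF+F^TS=\mathcal LQ+2\sum_jY_jSY_j\succeq\mathcal LQ.
$$

Hence $Q$ is dominated by the matrix with entries $(b_iF_{il}+b_lF_{li})/(b_i+b_l)$, and $\|Q\|\le2\|F\|$.

With $\mathbf G=S^{-1}[G_1\cdots G_N]$ and $\mathbf Y=[Y_1\cdots Y_N]$ we have $F=\mathbf G\mathbf Y^T$ and $\mathbf G\mathbf G^T\preceq B$. Therefore

$$
\|F\|^2=\langle\mathbf G^T\mathbf G,\mathbf Y^T\mathbf Y\rangle\le\|B\|\|Q\|,
$$

and $\|Q\|\le4\|B\|$.

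Let $Y=\sum_jg_jY_j$. Gaussian pairing and the inequality $\operatorname{tr}(Y_jY_lY_jY_l)\le\operatorname{tr}(Y_j^2Y_l^2)$ give $E\|Y^2\|^2\le3\|Q\|^2\le48\|B\|^2$. Finally,

$$
\sum_jg_jG_j=SY+YS\preceq\tau B+Y^2/\tau.
$$

Take the inner product with $M$ and apply the Cauchy–Schwarz inequality. □

PROOF OF THEOREM 3.1. Normalize so that $\max(\|A\|_2,\|\nabla A\|_2)=1$. For $a=0,1,\dots$ let

$$
e_a=\sup_WE\|A(Z)W(Z)\|_*\le1,
$$

where $W$ ranges over matrix polynomials of degree at most $a$, with $N$ rows and any number of columns, such that $\|W\|_2\le1$. We shall prove that

$$
e_0\le\|EA\|^{1/2},\qquad e_a\le11\sqrt a\;e_{a-1}^{1/4}\quad(a\ge1). \tag{3.2}
$$

This suffices. Taking $W=\sum_{l\le a}A_l$ and using (3.1) gives $\|A\|_2^2\le e_a+1/a$. Given $\varepsilon<1$, fix $a\ge2/\varepsilon$. By (3.2) there is $c>0$, depending only on $\varepsilon$, such that $\|EA\|\le c$ implies $\|A\|_2^2\le\varepsilon$, and then $\|\nabla A\|_2=1$. If instead $\|EA\|>c$, the theorem holds with $C_\varepsilon=c^{-2}$.

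*Degree zero.* Let $W$ be constant and $B=(WW^T)^{1/2}$. For a suitable orthogonal matrix $O$, the Cauchy–Schwarz inequality and $A\succeq0$ give

$$
\|AW\|_*=\operatorname{tr}(O^TAB)\le\langle OBO^T,A\rangle^{1/2}\langle B,A\rangle^{1/2}\le\|A\|^{1/2}\langle B,A\rangle^{1/2}.
$$

The first part of (3.2) follows on taking expectations.

*Smoothing.* Let $W$ be admissible for $e_a$, with $a\ge1$. Fix $\eta\in(0,1)$, and put $Z'=\gamma Z+\eta g$ and $\tilde A=U_\gamma A$. We can write $Z=\gamma Z'+\eta g'$ with $g'$ independent of $Z'$. Jensen's inequality and conditioning on $g'$ show that every matrix polynomial $V$ of degree at most $a-1$ satisfies

$$
E\|\tilde A(Z)V(Z)\|_*\le E\|A(Z')V(Z)\|_*\le e_{a-1}\|V\|_2. \tag{3.3}
$$

Let $O(z)$ be the partial isometry in the polar decomposition of $A(z)W(z)$, and let $\tilde O=U_\gamma O$. Both have operator norm at most 1.

The Hermite expansion gives $E\|F(Z')-F(Z)\|^2\le2\eta^2\|\nabla F\|_2^2$ for every $F$. Hence $E\|W(Z')-W(Z)\|^2\le2a\eta^2$. Also $E\|A(Z')-\tilde A(Z)\|^2\le2\eta^2$, because $\tilde A(Z)=E(A(Z')\mid Z)$. It follows that

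$$
E\|AW\|_*=E\langle A(Z')W(Z'),O(Z')\rangle\le3\sqrt a\,\eta+E\langle W,\tilde A\tilde O\rangle, \tag{3.4}
$$

where omitted arguments are $Z$.

*Lowering the degree.* Put $V_v=\sum_{l\ge1}\partial_vW_l/l$ for $v=1,\dots,N$. These polynomials have degree at most $a-1$ and satisfy $\sum_v\|V_v\|_2^2\le1$. Moreover, $W=EW+\sum_v(z_v-\partial_v)V_v$. Gaussian integration by parts gives

$$
E\langle W,\tilde A\tilde O\rangle
=E\langle\tilde A\,EW,\tilde O\rangle+E\sum_v\langle\tilde AV_v,\partial_v\tilde O\rangle+E\sum_v\langle V_v,(\partial_v\tilde A)\tilde O\rangle. \tag{3.5}
$$

The first term is at most $e_{a-1}$ by (3.3).

For a unit vector $x$, (3.1) and Bessel's inequality give $\sum_v\|\partial_v\tilde O^Tx\|^2\le\eta^{-2}$. Thus $[\partial_1\tilde O\cdots\partial_N\tilde O]$ has operator norm at most $1/\eta$. Applying (3.3) to $[V_1\cdots V_N]$ bounds the second term by $e_{a-1}/\eta$.

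In the third term we use that $A$ is a Hessian:

$$
\partial_v\tilde A_{ij}=\partial_j\tilde A_{vi}=\frac\gamma\eta E\big(g_jA_{vi}(Z')\mid Z\big).
$$

For each column index $\mu$ of $W$, let $S_\mu$ be the symmetric matrix with $(v,i)$ entry $\frac12\big((V_v)_{i\mu}+(V_i)_{v\mu}\big)$. Put $G_j=\sum_\mu\tilde O_{j\mu}S_\mu$. The third term equals

$$
\frac\gamma\eta E\Big\langle\sum_jg_jG_j,A(Z')\Big\rangle .
$$

Let $S=[S_1\,S_2\cdots]$ and $B=(SS^T)^{1/2}$. Since $\tilde O$ is a contraction, $\sum_jG_j^2\preceq\sum_\mu S_\mu^2=B^2$. The polynomial $S$ has degree at most $a-1$, and $\|B\|_2=\|S\|_2\le1$. By (3.3),

$$
E\langle B,A(Z')\rangle\le E\|A(Z')S\|_*\le e_{a-1}.
$$

Apply Lemma 3.1 conditionally on $Z$. The third term is at most $\eta^{-1}\inf_\tau(\tau e_{a-1}+7/\tau)\le6\sqrt{e_{a-1}}/\eta$.

Now (3.4) and (3.5) give $e_a\le3\sqrt a\,\eta+8\sqrt{e_{a-1}}/\eta$. Letting $\eta$ tend to $e_{a-1}^{1/4}$ proves (3.2). □

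**4. Detection and chi-square tests.** We first show that a detectable prior gives too much mass to an event on which some projection is large. Duality then turns these events into a library.

4.1. *Posterior moments.* Let $\theta$ have a finitely supported law $\pi$ on $\mathbb R^N$. Put $X_t=\theta+Z/\sqrt t$ and

$$
\chi(t)=E\|E(\theta\mid X_t)\|^2 .
$$

This function is continuous and nondecreasing. Let $I$ denote mutual information, and let $\nu(t)$ be the Kullback–Leibler divergence of the law of $X_t$ from that of $Z/\sqrt t$. Then $\nu(t)=\frac t2E\|\theta\|^2-I(\theta;X_t)$. The identity $\frac d{dt}I(\theta;X_t)=\frac12E\|\theta-E(\theta\mid X_t)\|^2$ of [14] therefore gives $\nu'=\chi/2$.

If $X_t'$ is a second observation, independent of $X_t$ given $\theta$, then $I(X_t;X_t')=2I(\theta;X_t)-I(\theta;X_{2t})$. Consequently,

$$
\nu(1)\le\tfrac12\chi(1),\qquad I(X_t;X_t')=\nu(2t)-2\nu(t)\le t\chi(2t). \tag{4.1}
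$$

Gaussian observations are used in [12, 13] to decompose a measure at a small cost in information. The next lemma is of that kind. It is essential that its cost is governed by $\chi$, which can be far smaller than the information $I(\theta;X_t)$ in one observation.

LEMMA 4.1. *For every $k\ge1$ there is $C_k$ with the following property. Let $h=\chi(1/2)$, and suppose that $\chi(t)\le(2t)^kh$ for all $t\ge1/2$. Then there is a random variable $\omega$, jointly distributed with $\theta\sim\pi$, such that $I(\theta;\omega)\le C_kh$ and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $E(\theta\theta^T\mid\omega)$ satisfy*

$$
E\Big[\lambda_1+\sum_i\min(\lambda_i,\lambda_i^2)\Big]\ge h/C_k. \tag{4.2}
$$

PROOF. The function $u(x)=\log\int e^{\langle\theta,x\rangle-\|\theta\|^2/2}d\pi(\theta)$ is convex, with bounded derivatives of every positive order. Its gradient $m(x)$ and Hessian $\Sigma(x)$ are the posterior mean and covariance given $X_1=x$.

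For fixed $\theta$, expand $z\mapsto m(\theta+z)$ in Hermite polynomials. Let $w_l$ be the squared norm of the component of degree $l$, averaged over $\pi$. Then $\sum_lw_l=\chi(1)\le2^kh$. Define

$$
f(\theta)=\big(\bar m(\theta),\bar\Sigma(\theta)\big)=\big(E_\theta m(X_1),E_\theta\Sigma(X_1)\big).
$$

The entries of $\bar m$ and $\bar\Sigma$ are the Hermite coefficients of degrees 0 and 1. Thus $E\|f(\theta)\|^2=w_0+w_1$.

*The function $f$ is large.* Realize $X_{1/2}$ by adding independent standard normal noise to $X_1$. Then $E(\theta\mid X_{1/2})=E(m(X_1)\mid X_{1/2})$. Conditioning on $\theta$ as well can only increase the second moment, so $h\le\sum_l2^{-l}w_l$.

For $\gamma^2=1/2$, the function $A=U_\gamma[\Sigma(\theta+\cdot)]$ is the Hessian of a convex function. By (3.1), averaging over $\pi$,

$$
E\|A\|_2^2=\sum_ll2^{1-l}w_l,\qquad
E\|\nabla A\|_2^2=\sum_ll(l-1)2^{1-l}w_l\le2^{k+1}h.
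$$

Theorem 3.1 gives $h\le w_0+\varepsilon2^kh+\frac12C_\varepsilon w_1$. Choosing $\varepsilon=2^{-k-1}$, we obtain $c_k>0$ with

$$
E\|f(\theta)\|^2\ge c_kh. \tag{4.3}
$$

*The function $f$ can be estimated.* For $L\ge2$ let $\hat f(x)=E(m,\Sigma)(x+\sqrt{1-1/L}\,g)$. Given $\theta$, the variable $\hat f(X_L)$ is $U_\gamma[(m,\Sigma)(\theta+\cdot)](Z)$ with $\gamma^2=1/L$. Hence

$$
E\|\hat f(X_L)-f(\theta)\|^2=\sum_{l\ge1}L^{-l}w_l+\sum_{l\ge2}lL^{1-l}w_l\le3\cdot2^kh/L. \tag{4.4}
$$

*Resampling.* Form a Markov chain

$$
\theta''-X_1-\theta-X_L-\theta'-\omega .
$$

Here $X_1$ and $X_L$ are conditionally independent observations of $\theta$. The variables $\theta''$ and $\theta'$ are drawn from the posteriors given $X_1$ and $X_L$, respectively. Finally, $\omega$ is a new observation of $\theta'$ at sample size $L$.

The pairs $(\theta,X_L)$, $(\theta',X_L)$ and $(\theta',\omega)$ have the same law. By (4.4) and the triangle inequality, $E\|\hat f(\omega)-f(\theta)\|^2\le27\cdot2^kh/L$. Fix $L$, depending only on $k$, so that this is at most $c_kh/2$. Then (4.3) shows that $(\mu,\Lambda)=E(f(\theta)\mid\omega)$ satisfies

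$$
E\big(\|\mu\|^2+\|\Lambda\|^2\big)\ge c_kh/2. \tag{4.5}
$$

On the other hand, $X_L$ and $\omega$ are conditionally independent observations of $\theta'$. By data processing and (4.1),

$$
I(\theta'';\omega)\le I(X_L;\omega)\le L(4L)^kh.
$$

Bessel's inequality gives $E_\theta[m(X_1)m(X_1)^T]\succeq\bar m\bar m^T+\bar\Sigma^2$. By the Markov property and Jensen's inequality,

$$
E(\theta''\theta''^T\mid\omega)=E\big(\Sigma(X_1)+m(X_1)m(X_1)^T\mid\omega\big)\succeq\Lambda+\Lambda^2+\mu\mu^T .
$$

Since $\Lambda\succeq0$, the eigenvalues $\lambda_i$ of the left side satisfy $\|\mu\|^2\le\lambda_1$ and $\|\Lambda\|^2\le\sum_i\min(\lambda_i,\lambda_i^2)$. By (4.5), the pair $(\theta'',\omega)$ has the required properties. □

4.2. *Diffuse priors.* Call $\pi$ *$\varepsilon$-diffuse* if, for all integers $D,x\ge1$ and every orthogonal projection $\Pi$ of rank $D$,

$$
\pi\big(\|\Pi\theta\|^2>\varepsilon s(D,x)\big)\le e^{-x}. \tag{4.6}
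$$

PROPOSITION 4.1. *For $\beta,\delta\in(0,1)$ there is $c>0$ such that the following holds for all $R\ge2$. If $\pi$ is finitely supported in the ball of radius $R$ and is $cR^{-\delta}$-diffuse, then the laws of $\theta+Z$ and $Z$ are at total variation distance less than $\beta$.*

PROOF. We may work in the span of the support. Suppose that the distance is at least $\beta$. Pinsker's inequality and (4.1) give $\chi(1)\ge4\beta^2$.

Fix $k\ge4/\delta$, and let $t_0$ maximize $\chi(t)/t^k$ on $[1,\infty)$. Since $\chi\le R^2$, we have $t_0\le(R/\beta)^{\delta/2}$. Multiply $\theta$ by $\sqrt{2t_0}$. The new prior, still denoted by $\pi$, satisfies the hypothesis of Lemma 4.1 with $h\ge8\beta^2$. It is supported in the ball of radius $R_1=\sqrt{2t_0}R$, and it is $\varepsilon$-diffuse with $\varepsilon=2t_0cR^{-\delta}$. Note that

$$
2cR^{-\delta}\le\varepsilon\le2c\beta^{-1}R^{-\delta/2}, \tag{4.7}
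$$

so we may assume $\varepsilon\le1$.

Let $q\ll\pi$ be a probability measure and put $y=\lceil2\,\mathrm{KL}(q,\pi)+3\rceil$. For a projection $\Pi$ of rank $D$, let $x(\theta)$ be the least integer $x\ge1$ with $\|\Pi\theta\|^2\le\varepsilon s(D,x)$. By (4.6), $E_\pi e^{x(\theta)/2}\le e^{3/2}$. The variational inequality for relative entropy then gives $E_qx(\theta)\le y$. By concavity, $E_q\|\Pi\theta\|^2\le\varepsilon s(D,y)$.

The eigenvalues of $E_q\theta\theta^T$ therefore satisfy

$$
\sum_{i\le y}\lambda_i\le2\varepsilon y,\qquad
\lambda_i\le\min\Big(2\varepsilon\sqrt{y/i},\ R_1^2/i\Big)\quad(i>y).
$$

Splitting the sum of squares at $i=\lceil R_1^4/\varepsilon\rceil$, we find, for a universal constant $C$,

$$
\lambda_1+\sum_i\min(\lambda_i,\lambda_i^2)\le C\varepsilon y\log(R_1/\varepsilon).
$$

Take for $q$ the conditional law of $\theta$ given the variable $\omega$ of Lemma 4.1. Then $Ey\le2C_kh+4$, and (4.2) yields

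$$
h/C_k\le C\varepsilon\log(R_1/\varepsilon)\,(2C_kh+4).
$$

Since $h\ge8\beta^2$, the quantity $\varepsilon\log(R_1/\varepsilon)$ is bounded below by a positive constant depending only on $(\beta,\delta)$. By (4.7) it tends to zero as $c\to0$, uniformly in $R\ge2$. This is a contradiction for small $c$. □

4.3. *From priors to libraries.*

PROOF OF THEOREM 1.2. The converse was proved in Section 2. For the direct part, multiply $T$ by $\sqrt n$, so that the noise has variance 1 and $T$ lies in the ball of radius $R=2\sqrt n$. Let $\varepsilon=cR^{-\delta}\le1$ be as in Proposition 4.1. No finitely supported prior on $T$ is $\varepsilon$-diffuse. The event in (4.6) is empty unless $D,x\le H:=(R^2/\varepsilon)^2$.

Assume first that $T$ is finite. Consider the game in which one player chooses $\theta\in T$, the other chooses $(D,x,\Pi)$ with $D,x\le H$, and the payoff to the second is

$$
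e^x\,1\{\|\Pi\theta\|^2>\varepsilon s(D,x)\}.
$$

For each $(D,x)$ there are finitely many distinct payoff vectors, and the value of the game is at least 1. Take an optimal mixed strategy of the second player and condition it on $(D,x)$. This gives probability measures $\mu_{D,x}$ on projections of rank $D$, chosen arbitrarily for unused pairs, such that every $\theta\in T$ has a pair $(D,x)$ with

$$
\mu_{D,x}\big(\Pi:\|\Pi\theta\|^2>\varepsilon s(D,x)\big)\ge e^{-x}. \tag{4.8}
$$

Next we replace each measure by a sample. Fix $(D,x)$, and put $a=\varepsilon s(D,x)$ and $\psi(t)=\min(1,(2t/a-1)_+)$. Let $P_1,\dots,P_m$ be independent draws from $\mu_{D,x}$, and let $\sigma_i$ be independent random signs. Symmetrization costs a factor 2, and the contraction inequality ([18], Theorem 4.12) costs twice the Lipschitz constant $2/a$ of $\psi$. Thus

$$
E\sup_{\theta\in T}\Big|\frac1m\sum_i\psi(\|P_i\theta\|^2)-\int\psi(\|\Pi\theta\|^2)\,d\mu_{D,x}\Big|
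\le\frac{8R^2}{am}E\Big\|\sum_i\sigma_iP_i\Big\|\le8\sqrt{H/m},
$$

where we used $\|P_i\|^2=D$ and $a\ge\varepsilon\sqrt D$. For $m=\lceil65He^{2x}\rceil$ there is therefore a sample for which the supremum is less than $e^{-x}$. Every $\theta$ satisfying (4.8) then has $\|P_i\theta\|^2\ge a/2$ for some $i$.

Give each of these projections the weight $2x+\log(66H^3)$. There are at most $H^2$ pairs $(D,x)$, so together they form a library. Each weight is at most a universal constant times $x\log H$. Hence every $\theta\in T$ has an index $j$ with

$$
\|\Pi_j\theta\|^2\ge\frac{\varepsilon}{C\log H}\,s_j\ge c'n^{-\delta}s_j. \tag{4.9}
$$

For general $T$, apply this to finite sets increasing to a dense subset. The index set, the ranks and the weights do not depend on the finite set. Along a subsequence, orthonormal bases of all the spaces converge weakly. Each form $\|\Pi_j\theta\|^2$ then converges to a quadratic form that is bounded by $\|\theta\|^2$ and has rank at most $D_j$. Replacing this form by the projection onto its range can only increase it. Since the library is finite, (4.9) holds on the dense subset and hence on $T$. Undoing the scaling gives (1.3). □

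**5. Lower bounds.** Theorem 1.2 provides a subspace in which an alternative is visible, but that subspace may contain little of its norm. Stability allows us to remove the visible part and apply the theorem to what remains.

PROPOSITION 5.1. *Let $\Theta,\alpha,\delta,K$ be as in Theorem 1.1, and let $\theta\in\Theta$ and $r\ge0$. Suppose that at sample size $n$ the point $\theta$ can be tested against*

$$
\{\vartheta\in\ell_2:\|\vartheta-\theta\|>r+Kd(\vartheta,\Theta)\} \tag{5.1}
$$

*with power exceeding the size by at least $\alpha$. Then $\rho_{Cn^{1+\delta},K+2}(\theta)\le r$, where $C=C(\alpha,\delta,K)$.*

PROOF. Let $T$ be the set of $w$ with $\|w\|\le2$ such that $\theta+w$ belongs to (5.1). Theorem 1.2, with $\delta/2$ in place of $\delta$, gives a library such that every $w\in T$ has an index $j$ with

$$
n\|\Pi_jw\|^2\ge\kappa s_j,\qquad\kappa=cn^{-\delta/2}. \tag{5.2}
$$

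We discard the members with $D_j=0$ or $\kappa s_j>4n$, as they cannot satisfy (5.2). Call $\lfloor\log_2(D_j/x_j)\rfloor$ the type of $j$. The number $\ell$ of types is at most $C(\alpha,\delta)\log(2n)$.

Form a second library $\mathcal W$ as follows. For every finite sequence $j_1,\dots,j_b$ and every $0\le a<b$, include the orthogonal complement of $V_{j_1}+\dots+V_{j_a}$ in $V_{j_1}+\dots+V_{j_b}$, with weight $3(x_{j_1}+\dots+x_{j_b})$. The weights are admissible, because $\sum_je^{-3x_j}\le e^{-2}$ and $\sum_bbe^{-2b}<1$.

Fix $\vartheta\in\Theta$ and put $v=\vartheta-\theta$. Start from the zero subspace, and let $\Pi$ denote the projection onto the current subspace. As long as $w=v-\Pi v$ belongs to $T$, add a space $V_j$ satisfying (5.2). This increases $\|\Pi v\|^2$ by at least $\|\Pi_jw\|^2\ge\kappa s_j/n$. The procedure therefore stops after finitely many steps, with

$$
\kappa\sum_{j\text{ chosen}}s_j\le n\|\Pi v\|^2. \tag{5.3}
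$$

At that point $\|w\|\le r+Kd(\theta+w,\Theta)\le r+K\|\Pi v\|$, so that

$$
\|v\|\le r+(K+1)\|\Pi v\|. \tag{5.4}
$$

It remains to write the final subspace as a block of $\mathcal W$ of small cost. Group the chosen indices by type, and let $D^{(g)}$ and $x^{(g)}$ be the sums of the dimensions and weights in group $g$. Within a group the ratios $D_j/x_j$ differ by at most a factor 2, and hence

$$
s(D^{(g)},x^{(g)})\le\sqrt2\sum_{j\in g}s_j.
$$

Order the groups by increasing $x^{(g)}$ and orthogonalize their spans successively. The space obtained from group $g$ is a member of $\mathcal W$, of dimension at most $D^{(g)}$ and weight at most $3\ell x^{(g)}$. These spaces form a block $J$ with $\Pi_J=\Pi$. By (5.3),

$$
s_J\le5\ell n\|\Pi v\|^2/\kappa .
$$

For $n'\ge5\ell(K+2)^2n/\kappa$ it follows that $(K+2)[v]_{\mathcal W,n'}\ge(K+1)\|\Pi v\|$. Together with (5.4) this gives $\rho_{n',K+2}(\theta)\le r$, and we may take $n'=Cn^{1+\delta}$. □

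PROOF OF THEOREM 1.1(ii). As in Lemma 6.1 of [23], we turn the ball into a test. Suppose that $P_\theta(\hat r\le r)\ge3\alpha$. Accept $\theta$ when $\|\hat\theta-\theta\|\le\hat r\le r$. Under $\theta$ this has probability at least $2\alpha$.

If $\|\vartheta-\theta\|>2r+Kd(\vartheta,\Theta)$, then acceptance implies $\|\vartheta-\hat\theta\|>\hat r+Kd(\vartheta,\Theta)$. By (1.1) this has $P_\vartheta$-probability at most $\alpha$. Proposition 5.1 gives $\rho_{Cn^{1+\delta},K+2}(\theta)\le2r$. Hence $P_\theta(\hat r\le r)<3\alpha$ for every $r$ smaller than half the width. □

PROOF OF COROLLARY 1.1. By (b) and Proposition 5.1, $\rho_{Cn^{1+\delta},K+2}(\theta)\le r(\theta)$ on $\Theta$. Split off an observation at sample size $n$ and compute from it the estimator in (a). Apply Theorem 1.1(i) to the remaining observation, with $K+2$ in place of $K$. □

We close by showing that, under ordinary honesty, estimation and one-point tests inside the model can miss the diameter by a power of $n$.

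PROPOSITION 5.2. *Fix $0<\alpha<1/3$. For every sufficiently large $n$ there are a symmetric convex subset $\Theta$ of the unit ball and a submodel $\Theta_1\subset\Theta$ such that:*

(a) *$\|\theta\|\le n^{-1/12}$ on $\Theta_1$;*

(b) *every point of $\Theta$ can be tested against the points of $\Theta$ at distance at least $C_\alpha n^{-1/12}$, with both error probabilities at most $\alpha$;*

(c) *every confidence set that is honest on $\Theta$ has diameter at least $1/2$, with probability at least $1-3\alpha$, at some point of $\Theta_1$.*

PROOF. Rescale to unit noise, and put $R=\sqrt{n/2}$, $\tau=R^{5/6}$, $D=\lceil R^{8/3}\rceil$ and $m=\lceil e^{3R^2}\rceil$. Draw $a_1,\dots,a_{2m}$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. With $u_j$ orthonormal, set

$$
\xi_j=(\tau a_j,0)\quad(j\le m),\qquad\xi_j=(\tau a_j,Ru_j)\quad(j>m).
$$

Let $\Theta$ be the convex hull of the points $\pm\xi_j$, and let $\Theta_1=\{\xi_j:j\le m\}$. Then (a) holds.

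By Hoeffding's inequality, $\max_{i\ne j}|\langle a_i,a_j\rangle|\le4R^{-1/3}$ with probability tending to 1. A difference of two points of $\Theta$ has the form $v=\sum_jz_j\xi_j$ with $\sum_j|z_j|\le2$. Its first component $v'$ satisfies $\|v'\|^2\ge\tau^2(\|z\|^2-16R^{-1/3})$. Therefore

$$
\|v\|^2\le(1+R^{1/3})\|v'\|^2+16R^{5/3}.
$$

If $\|v\|$ is at least a large multiple of $R^{5/6}$, then $\|v'\|^2$ is at least a large multiple of $\sqrt D$. The chi-square test on the first component gives (b).

Consider the likelihood ratios of the $\xi_j$ with respect to pure noise, as functions of the observation and of the $a_j$. Under pure noise, and given the first component of the observation, they are independent and have a common mean. Their unconditional second moments are at most $e^{2R^2}$. The expected $L_1$-distance between the uniform mixtures over $j\le m$ and over $j>m$ is thus at most $(2e^{2R^2}/m)^{1/2}$, which tends to zero.

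We can therefore fix the $a_j$ so that (b) holds and the two mixtures are within $\alpha$ in total variation. Under the first mixture, an honest set then meets both $\Theta_1$ and $\{\xi_j:j>m\}$ with probability at least $1-3\alpha$. These two sets are at distance at least $R>\sqrt n/2$, which proves (c). □
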